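# A one-line inequality yields the bias-discriminability law for MAP decoding of Gaussian power-law codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Morais & Pillow [1] showed that, for a Gaussian code whose precision is a power of the prior, the high-SNR bias of the maximum a posteriori (MAP) decoder is a fixed multiple of the derivative of squared discriminability. Here we give a short proof of this law, with its exact constant, for every exponent $q>0$. The proof applies $e^w\ge 1+w$ to the posterior and compares the estimate with two competitors, the response and the true stimulus. The prior need only be positive and continuously differentiable near that stimulus. The same paper states a Cramér-Rao bound for $L_p$ error, on which the law does not depend. That bound is false as stated for every loss exponent. We prove a corrected bound for regular encoders and continuous priors. At high SNR it recovers the claimed inequality for loss exponents of at least 2, and it gives the best universal constant for every positive exponent.

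## 1 Introduction

Two basic measurements describe an observer who estimates a stimulus $x$. The bias $b(x)=\mathbb E[\hat x\mid x]-x$ is the systematic error of the estimate $\hat x$. The discriminability $D(x)$ is the smallest change in $x$ that the observer can reliably detect. Wei and Stocker [2] linked the two by the law

$$b(x)\propto \frac{d}{dx}D(x)^2, \tag{1}$$

which they derived for codes that maximize mutual information.

The main result of Morais and Pillow [1] extends this law to *power-law efficient codes*, which allocate Fisher information in proportion to a power $p(x)^q$ of the prior. For a Gaussian encoder and MAP decoder at high signal-to-noise ratio (SNR), they also identify the constant of proportionality (their eqs. 12 and 13). We give a simpler proof in that same setting, with all remainders controlled.

The one statement labeled "Theorem" in [1] is a separate lower bound on estimation error (their eq. 8), which motivates the power-law family. It has counterexamples, so it cannot be proved at its stated strength. We prove a replacement that still covers every estimator, loss exponent and SNR, under standard regularity conditions.

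We first recall the observer model and earlier derivations (Section 2). We then correct the error bound (Section 3) and state the law together with the inequality behind it (Section 4). Complete proofs are in the Supplementary Materials, and they use no result of [1].

## 2 The Morais & Pillow observer

A stimulus $x$ is drawn from a prior density $p$ on the real line. The *encoder* produces a response

$$y\mid x\sim\mathcal N\big(x,s(x)\big),\qquad s(x)=\frac{1}{k\,p(x)^q}, \tag{2}$$

where $q>0$ is the exponent of the code and $k>0$ is the SNR. Its Fisher information is $J=kp^q+\frac12(qp'/p)^2$, which is $kp^q$ to leading order. The *MAP decoder* reports a global maximizer $\hat x(y)$ of the posterior, with ties broken in any measurable way. Following [1, 3], discriminability is measured by

$$D(x)^2=d_\delta'^2\,s(x), \tag{3}$$

where $d'_\delta$ is the d-prime value for a fixed performance level $\delta$.

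The derivation of the bias in [1] solves a quadratic equation for $y-\hat x$ and selects a root. It then expands a square root, replaces the log-prior by a quadratic, expands the resulting residual, and solves a self-consistent equation. It does not show that the chosen root is the global maximizer, or that rare responses contribute negligibly to the mean.

Later work has treated other observers. Prat-Carrabin and Woodford [4] approximated the bias of the posterior mean through an expansion of the maximum likelihood estimator. Hahn and Wei [5] decomposed bias into prior attraction and likelihood repulsion for encoders that add noise to a warped stimulus, and Tong et al. [6] extended this analysis to bounded probability stimuli. For MAP decoding of (eq. 2), we know of no earlier proof simpler than that of [1].

## 3 Error bounds and power-law codes

We write $r$ for the loss exponent, to distinguish it from the prior. The theorem in [1] asserts that, for every encoder, estimator and $r>0$,

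$$\mathbb E|\hat x-x|^r\ \ge\ \int dx\,p(x)J(x)^{-r/2}. \tag{4}$$

This fails in two ways:

1. *At finite SNR it fails for every $r>0$.* Take any prior density on $[-1,1]$, let $y\mid x\sim\mathcal N(x,1)$, and set $\hat x=0$. The left side is less than 1, and the right side equals 1.

2. *For $r<2$ it also fails at high SNR.* Let $y\mid x\sim\mathcal N(x,1/k)$ and $\hat x=y$. For every $k$, the ratio of the left side to the right is $\mathbb E|Z|^r<1$, where $Z$ is standard normal.

The argument in [1] drops a term due to the prior, and in its eq. 24 it replaces $(\mathbb E J^{r/2})^{-1}$ by the larger quantity $\mathbb E J^{-r/2}$.

A correct bound must account for prior knowledge and carry a constant depending on $r$. For a $C^1$ probability density $f$ on $\mathbb R$, let $I(f)=\int f'^2/f$, and define

$$\kappa_r=\inf_{f:\ I(f)<\infty}\ I(f)^{r/2}\int dt\,|t|^rf(t). \tag{5}$$

Let stimuli range over an open interval $\mathcal X$. Call an encoder *regular* if $p(y\mid x)$ is $C^1$ in $x$ for each $y$, and the score $\partial_x\log p(y\mid x)$ has mean zero and finite, continuous variance $J(x)$. For windows $[w-h,w+h]\subset\mathcal X$, write $p_h(w)$ for the minimum of $p$ on the window and $J_h(w)$ for the maximum of $J$. Integrals over $w$ run over the centers of such windows.

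**Theorem 1** (Corrected bound for $L_r$ error). *Let the prior be continuous on $\mathcal X$ and the encoder regular. For every estimator and all $r,h>0$,*

$$\mathbb E|\hat x-x|^r\ \ge\ \kappa_r\int dw\,p_h(w)\Big(J_h(w)+\frac{\pi^2}{h^2}\Big)^{-r/2}. \tag{6}$$

*If regular encoders indexed by $k$ satisfy $J/k\to j>0$ locally uniformly, then any estimators $\hat x_k$ satisfy*

$$\liminf_{k\to\infty}\ k^{r/2}\,\mathbb E|\hat x_k-x|^r\ \ge\ \kappa_r\int dx\,p(x)j(x)^{-r/2}. \tag{7}$$

*No larger constant depending only on $r$ is valid in (eq. 7). Moreover, $\kappa_r\ge1$ for $r\ge2$, and $\frac1{r+1}\le\kappa_r<1$ for $0<r<2$.*

Thus (eq. 4) holds as a general high-SNR statement exactly when $r\ge2$ (see Supplementary Section 1 for proof).

The ingredients come from work on the van Trees inequality. Cosine-squared priors are standard there [7], the case $r=2$ of (eq. 7) is classical [8], and applying an information inequality to each posterior appears in [9]. Extensions beyond squared error were obtained for $r\ge1$ by an entropy argument [10], and for $r>1$ by a weighted Hölder argument [11].

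Because $\kappa_r$ does not depend on the code, the correction preserves the coding objective of [1]: minimize $\int pJ^{-\alpha}$, with $\alpha=r/2$, subject to $\int J^\beta\le C$ for some $\beta>0$. Put $\gamma=\beta/(\alpha+\beta)$ and suppose $\int p^\gamma<\infty$. Hölder's inequality, used as in quantization theory [12], gives

$$\int p^\gamma=\int (pJ^{-\alpha})^\gamma(J^\beta)^{1-\gamma}\le\Big(\int pJ^{-\alpha}\Big)^\gamma C^{1-\gamma}. \tag{8}$$

Equality holds when the budget is exhausted and $J\propto p^{1/(\alpha+\beta)}$. This power law is therefore a global optimum.

## 4 The linear and nonlinear relationships from one inequality

We now return to the observer of Section 2 and state the main result.

**Theorem 2** (Bias-discriminability law). *Let $q>0$, and let the prior be positive and $C^1$ in a neighborhood of $x_0$. For any MAP decoder of the encoder (eq. 2), the bias at $x_0$ is finite, and as $k\to\infty$,*

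$$b(x_0)=-\frac{2+q}{2q}\,\frac{1}{d_\delta'^2}\,\frac{d}{dx}D(x)^2\Big|_{x=x_0}+o(1/k). \tag{9}$$

*If the prior is $C^3$ near $x_0$, the remainder is $O(1/k^2)$.*

Set $c=(2+q)/(2q)$, so that the leading term is $-c\,s'(x_0)$. Since $p\propto s^{-1/q}$, the prior and the Gaussian normalizing factor combine into $s^{-c}$. At any candidate stimulus $t$ with $p(t)>0$, the posterior is therefore proportional to $G(t)^{-c}$, where

$$G(t)=s(t)\exp\Big(\frac{(t-y)^2}{2c\,s(t)}\Big). \tag{10}$$

The MAP estimate minimizes $G$, so $e^w\ge1+w$ gives

$$\boxed{\ s(\hat x)+\frac{(\hat x-y)^2}{2c}\ \le\ G(\hat x)\ \le\ G(t)\quad\text{for every candidate } t.\ } \tag{11}$$

Comparing an optimizer with a competitor is a standard device in estimation theory, and here two comparisons supply all the bounds we need. The choice $t=y$ shows that a typical response is moved by only $O(1/k)$, and the first-order condition then gives the law. The choice $t=x_0$ disposes of all other responses (see Supplementary Section 2 for proof).

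The bound $G(t)\ge(t-y)^2/(2c)$ also shows that the posterior vanishes at infinity. A MAP estimate thus exists whenever the prior is continuous on $\mathbb R$, or on a closed interval supporting it.

The *nonlinear relationship* of [1] follows as well. With $a_1,a_2$ the first two derivatives of $\log p$ at $x_0$, their eq. 12 predicts the bias

$$\frac{-c\,s'(x_0)}{1+cq\,(qa_1^2-a_2)\,s(x_0)}. \tag{12}$$

The denominator is $1+O(1/k)$. For locally $C^3$ priors, Theorem 2 therefore proves this prediction with error $O(1/k^2)$, which is the order discarded in [1]. In general that error cannot be improved to $o(1/k^2)$ (Supplementary Section 2.1).

## 5 Discussion

For MAP decoding of a Gaussian power-law code, the bias-discriminability law follows from one inequality and one derivative. The constant $\frac12+\frac1q$ is the power of the variance in the posterior, with $\frac12$ coming from the Gaussian normalization and $\frac1q$ from the prior. No root has to be selected, and no assumption is needed about the tails or distant modes of the prior.

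The inequality also gives information at finite SNR. Taking $t=y$ shows that $D(\hat x)\le D(y)$ whenever $p(y)>0$. On no such trial does the decoder move the response toward poorer discrimination.

We have not treated the posterior mean and median, which [1] studies by simulation for this encoder, or the warped encoder in its supplement. For those observers we refer to [4–6].

# Supplementary Materials

## 1 Proof of the corrected error bound

Let $R(x)=\mathbb E\big[|\hat x-x|^r\mid x\big]$. On a window $[w-h,w+h]\subset\mathcal X$, define

$$K_w(x)=\frac1h\cos^2\frac{\pi(x-w)}{2h},$$

and set $K_w=0$ elsewhere. This is a $C^1$ density with $I(K_w)=\pi^2/h^2$.

First draw $x$ from $K_w$, and let $f_y$ be the resulting posterior. Its logarithmic derivative is $K_w'/K_w$ plus the score. The score has mean zero given $x$, so the cross term vanishes on squaring and averaging:

$$\mathbb E\,I(f_y)=\frac{\pi^2}{h^2}+\int dx\,K_w(x)J(x)\le\frac{\pi^2}{h^2}+J_h(w).$$

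Apply the definition of $\kappa_r$ to $f_y$ translated by $\hat x(y)$, and then Jensen's inequality to the convex function $t^{-r/2}$:

$$\int dx\,K_w(x)R(x)\ \ge\ \kappa_r\,\mathbb E\big[I(f_y)^{-r/2}\big]\ \ge\ \kappa_r\Big(J_h(w)+\frac{\pi^2}{h^2}\Big)^{-r/2}. \tag{13}$$

Whenever $K_w(x)>0$ we have $p_h(w)\le p(x)$, so $\int dw\,p_h(w)K_w(x)\le p(x)$. Multiplying (eq. 13) by $p_h(w)$ and integrating over $w$ proves (eq. 6).

For (eq. 7), take $h=k^{-1/4}$. At each $w\in\mathcal X$ we have $p_h(w)\to p(w)$ and $(J_h(w)+\pi^2/h^2)/k\to j(w)$. Fatou's lemma gives the claim.

### 1.1 Sharpness and size of the constant

Let $T$ have a $C^1$ density $f$ with $I=I(f)<\infty$ and $\mathbb E|T|^r<\infty$. Cauchy-Schwarz gives $\int|f'|\le\sqrt I$. Hence $f$ vanishes at infinity, $\int f'=0$, and $\sup f\le\sqrt I/2$.

The encoder $y=x+T/\sqrt k$ is then regular, with $J=kI$. For $\hat x=y$, the left side of (eq. 7) is $\mathbb E|T|^r$, and the integral on the right is $I^{-r/2}$. Taking the infimum over $f$ shows that no constant above $\kappa_r$ is valid.

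For $r\ge2$, integration by parts, Cauchy-Schwarz and Jensen's inequality give

$$1=-\int dt\,tf'(t)\le\sqrt{I\,\mathbb E T^2}\le\sqrt I\,\big(\mathbb E|T|^r\big)^{1/r}.$$

There are no boundary terms, since $tf$ and its derivative are integrable. Thus $\kappa_r\ge1$.

For any $r>0$, the bound on $\sup f$ gives $\Pr(\sqrt I\,|T|\le a)\le a$ for $a\ge0$. So $\sqrt I\,|T|$ stochastically dominates a uniform variable on $[0,1]$, and $\kappa_r\ge1/(r+1)$. Finally, the standard normal density gives $\kappa_r\le\mathbb E|Z|^r<1$ for $r<2$. ∎

## 2 Proof of the bias-discriminability law

Write $v=p^{-q}$, so that $s=v/k$. Choose $\rho>0$ such that $v$ is positive and $C^1$ on $N=[x_0-2\rho,x_0+2\rho]$. Let $y=x_0+\sqrt{s(x_0)}\,Z$ with $Z$ standard normal, and put $u=\hat x-y$. Since $\mathbb Ey=x_0$, the bias is $\mathbb Eu$. Let $A$ be the event $|y-x_0|\le\rho$.

**Distant responses.** Taking $t=x_0$ in (eq. 11) gives

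$$|u|\le\sqrt{2c\,s(x_0)}\;e^{Z^2/(4c)}.$$

Because $e^{z^2/(4c)}e^{-z^2/2}=e^{-z^2/(q+2)}$, this bound is integrable, and the bias is finite. Outside $A$ we have $|Z|>\rho\sqrt{k/v(x_0)}$. Both $\Pr(A^{\mathsf c})$ and $\mathbb E\big[|u|\mathbf 1_{A^{\mathsf c}}\big]$ are therefore exponentially small in $k$.

**Nearby responses.** All bounds in this step are uniform on $A$. Taking $t=y$ in (eq. 11) gives

$$u^2\le\frac{2c}{k}\big(v(y)-v(\hat x)\big). \tag{14}$$

Since $v(\hat x)>0$, we get $u=O(k^{-1/2})$, so $\hat x$ is interior to $N$ for large $k$. As $v$ is Lipschitz on $N$, the right side of (eq. 14) is then $O(|u|/k)$. Hence $u=O(1/k)$.

At the interior minimizer $\hat x$, the condition $(\log G)'(\hat x)=0$ reads

$$u=s'(\hat x)\Big(\frac{u^2}{2s(\hat x)}-c\Big). \tag{15}$$

Here $u^2/s(\hat x)=O(1/k)$, so $ku=-c\,v'(\hat x)+O(1/k)$.

**Averaging.** Combining the two cases,

$$k\,b(x_0)=-c\,\mathbb E\big[v'(\hat x)\mathbf 1_A\big]+O(1/k). \tag{16}$$

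For each fixed $Z$, the event $A$ eventually holds and $\hat x\to x_0$. Bounded convergence gives $k\,b(x_0)\to-c\,v'(x_0)$, which by (eq. 3) is (eq. 9).

If $p$ is $C^3$ near $x_0$, choose $\rho$ so that $v$ is $C^3$ on $N$. Then on $A$,

$$v'(\hat x)=v'(x_0)+v''(x_0)(y-x_0)+O\big((y-x_0)^2+1/k\big).$$

The linear term averages to zero because $A$ is symmetric about $x_0$. The expectation in (eq. 16) is thus $v'(x_0)+O(1/k)$, and the remainder in (eq. 9) is $O(1/k^2)$. ∎

### 2.1 Accuracy of the nonlinear relationship

This subsection is not needed for Theorem 2. For a locally $C^3$ prior, substitute $u=-c\,s'(y)+O(1/k^2)$ into the right side of (eq. 15). Uniformly on $A$,

$$u=-c\,s'(y)+c^2s'(y)s''(y)+\frac{c^2s'(y)^3}{2s(y)}+O(1/k^3).$$

Averaging, with $s'(y)$ expanded to second order about $x_0$, gives

$$b=-c\,s'+c^2s's''+\frac{c^2s'^3}{2s}-\frac c2\,s\,s'''+o(1/k^2), \tag{17}$$

where every function is evaluated at $x_0$.

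Take two priors whose values and first two derivatives agree at $x_0$, but whose third derivatives differ. They receive the same prediction from (eq. 12), while by (eq. 17) their biases differ at order $1/k^2$. So (eq. 12) cannot in general be accurate to $o(1/k^2)$.
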